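# A Necessary and Sufficient Condition for Time-Sharing to Be Optimal in the Double Unicast Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two unicast sessions in a directed acyclic network with unit-capacity edges. Shenvi and Dey showed that the capacity region is $r_1+r_2\le 1$ exactly when a single edge forms a generalized network sharing (GNS) cut. We determine how far this criterion extends. When both sessions have min-cut $k\le 4$, the region is $r_1+r_2\le k$ exactly when there is a GNS cut of $k$ edges. This fails for every $k\ge5$. More precisely, for $k\ge2$ the smallest GNS cut of a network with this region can have $k+\lfloor (k-2)/3\rfloor$ edges, and no more. These results follow from a necessary and sufficient condition, valid for all min-cut values, for time-sharing to achieve the whole capacity region. The condition can be tested in polynomial time. When it holds, no code beats time-sharing, and when it fails, a binary vector linear code does.

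## I. Introduction

Network coding attains the min-cut bound for multicast [1], and linear codes for this purpose can be found efficiently [2]. Two unicast sessions are much less well understood. Wang and Shroff [3] characterized the networks that support the rate-pair $(1,1)$. Shenvi and Dey [4] gave a criterion in terms of one edge, and showed that when such an edge exists, the capacity region is the time-sharing triangle $r_1+r_2\le1$.

Kamath, Anantharam, Tse and Wang [5] refined the network sharing bound [6] to the GNS bound, in which that edge is replaced by a set of edges. They proved that it is the best edge-cut bound for two sessions and that computing it is NP-hard. They also proved that zero-error achievability for two sessions is as hard as for any number of sessions, and they pointed out that the $(1,1)$ criterion does not scale to higher rates. The GNS bound is not always tight [5], [7], but in the examples showing this, time-sharing is not optimal either. Achievable regions based on min-cut values were given in [8], [9]. To our knowledge, the networks in which time-sharing is optimal have been characterized only when one of the min-cuts is $1$.

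Here we characterize them for all min-cut values. Besides a GNS cut there is exactly one further obstruction, which we call a frame. It is needed from min-cut $5$ onwards, where it gives a network with symmetric capacity $5/2$ whose min-cuts and GNS bound allow the pair $(3,3)$. We also find the largest possible gap of this kind for every min-cut value.

The proof assigns lengths to edges, as in multicommodity flow duality, and divides them between the terminals, as in the dual of minimum-cost multicast [10]. The code in Claim 1 is in the spirit of the rate exchanges of [8], [9]. One step of the converse adapts the fact that public discussion does not increase the dependence between two parties [11], [12].

Section II fixes the terminology and Section III states the results. Sections IV and V prove them, and Section VI concludes.

## II. Notations and Terminology

A *network* is a finite directed acyclic graph $G(V,E)$ with four distinct nodes $s_1,s_2,t_1,t_2$. Parallel edges are allowed. Each edge carries one symbol of a finite alphabet $\mathcal A$ per use. The sources hold independent uniform messages $X_1,X_2$, and $t_i$ must recover $X_i$ without error. Codes may be nonlinear and of any block length. The *capacity region* is the closure of the set of achievable rate-pairs. A binary code can be run over any alphabet with vanishing loss of rate, by packing bits into long blocks.

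Let $k_i$ be the min-cut between $s_i$ and $t_i$. We assume throughout that $k_1,k_2\ge1$. Time-sharing achieves
$$T=\{(r_1,r_2)\ge0:\ r_1/k_1+r_2/k_2\le1\},$$
and we call it *optimal* if $T$ is the capacity region.

A *GNS cut* is a set of edges whose removal disconnects $(s_1,t_1)$, $(s_2,t_2)$, and at least one of $(s_1,t_2)$ and $(s_2,t_1)$. We write $g$ for the smallest size of a GNS cut. Every achievable pair satisfies $r_1+r_2\le g$ [5, Theorem 1].

Let $A,B,C,D,M$ be pairwise disjoint, possibly empty, sets of edges, whose members we call *marked*. Let $u$ be a source or a marked edge, and let $w$ be a terminal or a marked edge. We say that $u$ *feeds* $w$ if some path goes from $u$ to $w$ with no marked edge strictly between them. In any code, what $w$ carries or receives is a function of the messages and marked edges that feed it.

Join $a\in A$ to $d\in D$ whenever $a$ feeds $d$. The connected components of this undirected graph on $A\cup D$ are the *clusters*. For a cluster $K$, put $A_K=A\cap K$ and $D_K=D\cap K$. For $e\in B\cup C$, we say that $K$ feeds $e$ if an edge of $A_K$ feeds $e$, and that $e$ feeds $K$ if $e$ feeds an edge of $D_K$.

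The digraph $\Gamma_B$ has the clusters and the members of $B$ as its vertices. It has an arc $u\to w$ whenever $u$ feeds $w$ and at least one of the two is in $B$. Define $\Gamma_C$ in the same way.

The five sets form a *frame* if the following hold.

- **(F1)** Everything fed by $s_1$ is in $A\cup B\cup M$, and everything fed by $s_2$ is in $A\cup C\cup M$. Everything that feeds $t_1$ is in $C\cup D\cup M$, and everything that feeds $t_2$ is in $B\cup D\cup M$.
- **(F2)** No cluster feeds both an edge of $B$ and an edge of $C$. No cluster is fed by both an edge of $B$ and an edge of $C$.
- **(F3)** $\Gamma_B$ and $\Gamma_C$ are acyclic.

The *size* of the frame is $|A|+|B|+|C|+|D|+2|M|$. Informally, edges of $A$ may mix the two messages, and edges of $D$ may be heard by both terminals. An edge of $M$ plays both roles. The sets $B$ and $C$ may carry side information, as in the butterfly network.

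## III. Main Results

Both theorems concern the networks of Section II.

**Theorem 1.** *Time-sharing is optimal if and only if $k_1$ and $k_2$ have a common value $k$ and the network contains a GNS cut of size $k$ or a frame of size $2k$. Moreover:*

*(i) if this condition fails, a binary vector linear code achieves a pair outside $T$;*

*(ii) the condition can be tested in time polynomial in the size of $G$.*

**Theorem 2.** *Let $k\ge2$. Among the networks with capacity region $r_1+r_2\le k$, the largest value of $g$ is exactly*
$$k+\left\lfloor\frac{k-2}{3}\right\rfloor .$$

Together with the case $k=1$ from [4], this gives the exact range of the cut criterion.

**Corollary 3.** *For $k\le4$, a network with $k_1=k_2=k$ has capacity region $r_1+r_2\le k$ if and only if it has a GNS cut of size $k$. For every $k\ge5$ this equivalence is false.*

## IV. Proof of Theorem 1

### A. Proof of necessity

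We assume that no binary vector linear code achieves a pair outside $T$, and we derive the condition. This also proves (i). By symmetry, let $k_1\ge k_2$.

A *scheme* is a binary linear code that delivers $\rho_i$ bits from $s_i$ to $t_i$ and sends some number $m_e$ of bits over each edge $e$. A scheme can be run with block length $\max_e m_e$, so the vector
$$(m_e-\rho_1/k_1-\rho_2/k_2)_{e\in E}$$
has a nonnegative coordinate. These vectors are closed under addition, so their convex hull misses the open negative orthant. A separating hyperplane gives lengths $\ell(e)\ge0$, normalized so that $\ell(E)=k_1$, such that every scheme satisfies
$$\sum_e \ell(e)m_e\ \ge\ \rho_1+\frac{k_1}{k_2}\rho_2. \tag{1}$$
We call the left side the *cost* of the scheme, and we call an edge *heavy* if $\ell(e)>0$.

Fix edge-disjoint $(s_1,t_1)$ paths $P_1,\dots,P_{k_1}$ and edge-disjoint $(s_2,t_2)$ paths $Q_1,\dots,Q_{k_2}$. By (1), every $(s_1,t_1)$ path has length at least $1$, and every $(s_2,t_2)$ path has length at least $k_1/k_2$. Since $\ell(E)=k_1$, the $P_i$ and $Q_j$ attain these bounds. Also, each heavy edge $e$ lies on exactly one $P_i$ and exactly one $Q_j$, which we denote by $P(e)$ and $Q(e)$.

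**Claim 1.** $k_1=k_2$.

*Proof.* Let $e_1,\dots,e_N$ be the heavy edges of $Q_1$, in order. Give $s_1$ bits $x_1,\dots,x_{N-1}$, put $x_0=x_N=0$, and give $s_2$ a bit $y$.

The tail of $e_j$ receives $y+x_{j-1}$ along $Q_1$ at no cost, and it receives $x_{j-1}+x_j$ from $s_1$ along $P(e_j)$. It sends $y+x_j$ over $e_j$. This bit is forwarded along $P(e_j)$ to $t_1$, and along $Q_1$ to the next heavy edge or to $t_2$.

Both terminals receive $y$ from $e_N$, so both decode. The cost is $\sum_j\ell(P(e_j))=N$. Now (1) gives $N\ge N-1+k_1/k_2$. ∎

Write $k=k_1=k_2$. From now on, (1) says that the cost of a scheme is at least the number of bits it delivers. Let $\operatorname{dist}$ denote distance under $\ell$. Each source reaches each terminal through any heavy edge.

**Claim 2.** *There are nonnegative lengths $\lambda_1,\lambda_2$ with $\lambda_1+\lambda_2=\ell$ whose distances satisfy*
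$$\operatorname{dist}_1(s_i,t_1)+\operatorname{dist}_2(s_i,t_2)\ge1,\qquad i=1,2. \tag{2}$$

*Proof.* Consider pairs of paths $(R_1,R_2)$ that start at a common source and end at $t_1$ and $t_2$ respectively. Suppose the claim is false. By the minimax theorem, there is a distribution on such pairs under which $\lambda_1(R_1)+\lambda_2(R_2)$ has mean less than $1$ for every splitting of $\ell$. By continuity, we may take it to be uniform on a list of $N$ pairs, with repetitions allowed.

Let $f_j(e)$ count the pairs with $e\in R_j$, and put $m_e=\max(f_1(e),f_2(e))$. Maximizing the mean over the splittings gives $\sum_e\ell(e)m_e<N$.

Take $m_e$ copies of each edge $e$. Join a new source to $s_i$ by one edge for each pair that starts at $s_i$. The new source has $N$ edge-disjoint paths to each terminal. In an acyclic network, scalar linear codes achieve the multicast min-cut over any field with at least as many elements as there are terminals [2]. Hence $N$ bits can be multicast over $F_2$.

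The $N$ bits leaving the new source are independent, so we may regard them as the messages of $s_1$ and $s_2$. This scheme violates (1). ∎

For a heavy edge $e$, let $p(e)$ and $q(e)$ be the lengths of the parts of $P(e)$ and $Q(e)$ before $e$. Put
$$p^+(e)=p(e)+\ell(e),\qquad q^+(e)=q(e)+\ell(e).$$
If $f$ is the next heavy edge after $e$ on any path, then
$$p(f)\le p^+(e),\qquad q(f)\le q^+(e), \tag{3}$$
since otherwise splicing would give an $(s_i,t_i)$ path of length less than $1$. For the same reason, the first heavy edge on a path from $s_1$ has $p=0$, and the last one on a path to $t_1$ has $p^+=1$. The corresponding statements hold for $s_2$, $t_2$ and $q$.

Define the *shift* $\sigma(e)=p(e)-q(e)$. We call a heavy edge *positive*, *neutral* or *negative* according to the sign of its shift. By (3), the shift is nondecreasing along each $P_i$ and nonincreasing along each $Q_j$. Put
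$$\theta=1-\operatorname{dist}(s_2,t_1),\qquad \theta'=1-\operatorname{dist}(s_1,t_2).$$

**Claim 3.** *Every positive edge has shift $\theta$, every negative edge has shift $-\theta'$, and $\theta+\theta'\le1$.*

*Proof.* By (2), for all $i$ and $j$,
$$\begin{aligned}\operatorname{dist}_1(s_2,t_1)&\ge1-\lambda_2(Q_j)=\lambda_1(Q_j),\\ \operatorname{dist}_2(s_1,t_2)&\ge1-\lambda_1(P_i)=\lambda_2(P_i).\end{aligned} \tag{4}$$
Averaging over $i$ and $j$ and adding gives $\operatorname{dist}(s_2,t_1)+\operatorname{dist}(s_1,t_2)\ge1$. Thus $\theta+\theta'\le1$.

For a heavy edge $e$, let $\delta_j(e)$ be the $\lambda_j$-length of $P(e)$ after $e$, minus the $\lambda_j$-length of $Q(e)$ after $e$. Then $\delta_1+\delta_2=-\sigma$.

Let $R(e)$ be the $(s_2,t_1)$ path that follows $Q(e)$ through $e$ and then follows $P(e)$. Since
$$\lambda_1(R(e))=\lambda_1(Q(e))+\delta_1(e),$$
(4) gives $\delta_1(e)\ge0$. Symmetrically, $\delta_2(e)\le0$.

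Expanding the squares shows that
$$2\sum_e\lambda_j(e)\delta_j(e)=\sum_i\lambda_j(P_i)^2-\sum_i\lambda_j(Q_i)^2 .$$
Each of these paths $W$ has $\ell(W)=1$, so $\lambda_1(W)^2-\lambda_2(W)^2=\lambda_1(W)-\lambda_2(W)$. The $P_i$ and the $Q_i$ both partition the heavy edges. Therefore
$$\sum_e\lambda_1(e)\delta_1(e)+\sum_e\lambda_2(e)\bigl(-\delta_2(e)\bigr)=0.$$
Every term is nonnegative, so every term vanishes.

Now let $e$ be positive. Then $\delta_2(e)<0$, so $\lambda_2(e)=0$. Hence $\lambda_1(e)>0$ and $\delta_1(e)=0$. By monotonicity of the shift, every heavy edge of $R(e)$ is positive, so $\lambda_2(R(e))=0$. Using (4),
$$1-\sigma(e)=\ell(R(e))=\lambda_1(Q(e))\le\operatorname{dist}(s_2,t_1)\le\ell(R(e)).$$
Thus $\sigma(e)=\theta$. Negative edges are handled symmetrically. ∎

There are now two cases.

**Case I:** *$\theta<1/2$ or $\theta'<1/2$.*

By symmetry, let $\theta<1/2$. Choose $z$ with $\max(0,\theta)<z<1/2$, different from all values of $p,p^+,q,q^+$. The set
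$$S=\{e\text{ heavy}:\ p(e)<z<p^+(e)\}$$
has $k$ edges. We show that it is a GNS cut.

Let $R$ be a path from a source that avoids $S$. Its first heavy edge has $p=0$, or has $q=0$ and so $p=\sigma<z$. By (3) and induction, every heavy edge of $R$ has $p^+<z$. A path from either source to $t_1$ has positive length, and its last heavy edge has $p^+=1$. So $R$ does not end at $t_1$.

Suppose $R$ is an $(s_2,t_2)$ path. Its last heavy edge has $q^+=1$ and $p^+<z$, so $\theta'>1-z>1/2$. Let $e$ be its first heavy edge with $q^+(e)>z$. Then $q(e)<z$ by (3). But $e$ is negative, so $q(e)=p(e)+\theta'>1/2$, a contradiction.

**Case II:** *$\theta=\theta'=1/2$.*

We construct a frame of size $2k$. A negative edge now has $p^+\le1/2\le q$, and a positive edge has $q^+\le1/2\le p$.

**Claim 4.** *On each $P_i$ and each $Q_j$, the total length of the negative edges is $0$ or $1/2$. The same holds for the positive edges.*

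*Proof.* For $0<z<1/2$, count the negative edges with $p(e)\le z<p^+(e)$. The negative edges come first on each $P_i$, so the count is the number of $P_i$ whose negative part is longer than $z$. They come last on each $Q_j$, so the count is also the number of $Q_j$ whose negative part has length at least $1/2-z$.

The count is therefore both nonincreasing and nondecreasing in $z$. It is constant, which proves the statement for negative edges. Positive edges are symmetric. ∎

Mark the following edges:

- $A$: the neutral edges with $p^+=1/2$;
- $D$: the neutral edges with $p=1/2$;
- $M$: the neutral edges with $p<1/2<p^+$;
- $B$: the negative edges with $p^+=1/2$;
- $C$: the positive edges with $q^+=1/2$.

By Claim 4, the marked edges on $P_i$ are either one edge of $M$, or one edge of $A\cup B$ and one of $C\cup D$. So the size is $2k$.

We say that $u$ *leads to* $w$ if some path goes from $u$ to $w$ with no heavy edge strictly between them.

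**Claim 5.** *(a) Condition (F1) holds.*

*(b) If $u\in A\cup B\cup C$ feeds $d\in D$, then $u$ leads to $d$.*

*(c) If $u\in A\cup B$ feeds $b\in B$, then all heavy edges between them on the feeding path are negative. The symmetric statement holds for $C$.*

*Proof.* Call a neutral edge *late* if $p>1/2$. A late edge is never the first heavy edge on a path from a source. By (3), the heavy edge preceding it on any path has $p^+,q^+>1/2$, and so is late or lies in $D\cup M$. Hence a feeding path that contains a late edge must start in $D\cup M$.

(a) An unmarked heavy edge with $p<1/2$ has $p^+<1/2$. By (3), a marked edge fed by $s_1$ therefore has $p<1/2$, and so lies in $A\cup B\cup M$.

On a feeding path to $t_1$, the last heavy edge has $p^+=1$. Such an edge exists because both sources are at positive distance from $t_1$. It is late or lies in $C\cup D\cup M$. In both cases the path starts in $C\cup D\cup M$.

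The arguments for $s_2$ and $t_2$ are symmetric. In particular, no source feeds a terminal.

(b) The heavy edge preceding $d$ has $p^+,q^+\ge1/2$, so it is marked or late. It cannot be late, so it is $u$.

(c) The heavy edge preceding a negative edge has $q^+\ge1/2$, so it is negative, marked or late. Apply this backwards from $b$. ∎

To prove (F2) and (F3), we build schemes from the following operations. Each has cost $1/2$. The letters $x$ and $y$ stand for bits computed at $s_1$ and $s_2$ respectively.

1. *Send $x+y$ over an edge $a\in A$.* By Claim 4, the heavy edges of $P(a)$ up to $a$ are neutral. The first of them has $p=q=0$, so both sources reach it at no cost.
2. *Deliver a bit from the tail of $d\in D$ to both terminals.* The heavy edges of $P(d)$ from $d$ onwards are neutral, and the last of them has $p^+=q^+=1$.
3. *Add $x$ to a bit at the tail of a negative edge $e$, and send the sum over $e$ and on to $t_2$.* Use the path that follows $P(e)$ through $e$ and then follows $Q(e)$. Symmetrically, at a positive edge one can add $y$ and deliver the sum to $t_1$.

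If $u$ leads to $w$, a bit sent over $u$ reaches the tail of $w$ at no further cost.

**Claim 6.** *Condition (F2) holds.*

*Proof.* Suppose a cluster feeds both $C$ and $B$. By Claim 5, it contains a sequence $a_1,d_1,a_2,\dots,d_{L-1},a_L$, with $L\ge1$, in which $a_i$ and $a_{i+1}$ lead to $d_i$, the edge $a_1$ leads to a positive edge, and $a_L$ leads to a negative edge.

Send $x+y_i$ over $a_i$, and deliver $y_i+y_{i+1}$ through $d_i$. At the positive edge, cancel $y_1$ and deliver $x$ to $t_1$. At the negative edge, cancel $x$ and deliver $y_L$ to $t_2$. Both terminals decode. This delivers $L+1$ bits at cost $L+1/2$, contradicting (1).

Suppose instead that a cluster is fed by $b\in B$ and $c\in C$. It then contains a sequence $d_1,a_1,d_2,\dots,a_{L-1},d_L$ in which $a_i$ leads to $d_i$ and $d_{i+1}$, the edge $b$ leads to $d_1$, and $c$ leads to $d_L$.

Send $x$ over $b$ to $t_2$, send $y_L$ over $c$ to $t_1$, and send $y_i$ over $a_i$ for $i<L$. Deliver $x+y_1$ through $d_1$, and $y_{i-1}+y_i$ through $d_i$ for $i\ge2$. Both terminals recover all $L+1$ bits, again at cost $L+1/2$. ∎

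**Claim 7.** *Condition (F3) holds.*

*Proof.* By symmetry, suppose $\Gamma_B$ has a cycle. Since $G$ is acyclic, the cycle passes through a cluster. In each cluster that it visits, join the entering edge of $D$ to the leaving edge of $A$ by an alternating sequence.

By Claim 5, this gives edges $a_1,\dots,a_L\in A$ and $d_1,\dots,d_L\in D$ with two properties, where $a_{L+1}=a_1$:

- $a_{i+1}$ leads to $d_i$;
- there is a path $W_i$ from $a_i$ to $d_i$ whose interior heavy edges are all negative.

At least one $W_i$ has an interior heavy edge. Relabel so that $W_L$ does. List the interior heavy edges of $W_1,\dots,W_L$ in order, with repetitions, as $e_1,\dots,e_N$.

Give $s_1$ the bits $x_1,\dots,x_L$ and $x'_1,\dots,x'_{N-1}$, and put $x'_N=0$. Give $s_2$ the bits $y,y_1,\dots,y_{N-1}$. The scheme has four parts.

- Send $y+x_i$ over each $a_i$.
- Along each $W_i$, use operation 3 to make $e_j$ carry $y+x'_j$. This bit also reaches $t_2$.
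- Through $d_i$, deliver the sum of the bit from $a_{i+1}$ and the bit arriving along $W_i$. The sum is $x_{i+1}+x_i$ or some $x_{i+1}+x'_j$, with $x_{L+1}=x_1$. For $i=L$ it equals $x_1$.
- For each $j<N$, deliver $x'_j+y_j$ to both terminals through $a_1$ and $d_L$. Also send $y_j$ to $t_1$ along a path of length $1/2$.

Terminal $t_2$ obtains $y$ from $e_N$, then every $x'_j$, and then every $y_j$. Terminal $t_1$ obtains every $x'_j$, and then $x_1,\dots,x_L$ in turn.

The scheme delivers $L+2N-1$ bits at cost
$$L+\frac N2+\frac32(N-1)=L+2N-\frac32,$$
contradicting (1). ∎

The marked edges therefore form a frame of size $2k$. This completes the proof of necessity.

### B. Proof of sufficiency

A GNS cut of size $k$ gives $r_1+r_2\le k$. The following claim shows that a frame of size $2k$ does too. When $k_1=k_2=k$, this bound is the region $T$.

**Claim 8.** *If a network contains a frame of size $w$, every achievable pair satisfies $r_1+r_2\le w/2$.*

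*Proof.* Fix a code of block length $n$. We identify each edge with the random vector it carries, and take entropies to the base $|\mathcal A|$. Let $Z=D\cup M$. For a cluster $K$, let $I_K$ be the set of edges of $B\cup C$ that feed $K$, and put
$$\eta_K=H(A_K\mid I_K,Z).$$
Let $\mathcal K_1$ consist of the clusters with $I_K\subseteq B$, and let $\mathcal K_2$ consist of the rest. By (F2), $I_K\subseteq C$ for $K\in\mathcal K_2$.

List the edges of $Z$ in topological order as $f_1,f_2,\dots$, and let $Z_j=\{f_1,\dots,f_j\}$. Define
$$\Phi_j=H(B,Z_j)+\sum_{K\in\mathcal K_1}H(A_K\mid I_K,Z_j).$$
Then $\Phi_0\le n\bigl(|B|+\sum_{K\in\mathcal K_1}|A_K|\bigr)$, and $\Phi_j\le\Phi_{j-1}+n$ for every $j$.

Suppose $f_j\in D_K$ with $K\in\mathcal K_1$. By (F1), no source feeds $f_j$, so it is a function of $(A_K,I_K,Z_{j-1})$. At step $j$, the term for $K$ therefore falls by $H(f_j\mid I_K,Z_{j-1})$. The first term rises by $H(f_j\mid B,Z_{j-1})$, which is no larger, and no other term rises. So $\Phi_j\le\Phi_{j-1}$ for these $j$. It follows that
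$$H(B,Z)+\sum_{K\in\mathcal K_1}\eta_K\le n\Bigl(|B|+|M|+\sum_{K\in\mathcal K_1}|A_K|+\sum_{K\in\mathcal K_2}|D_K|\Bigr).$$
The same argument applies with $C$ in place of $B$ and with $\mathcal K_1,\mathcal K_2$ exchanged. Adding the two bounds gives
$$H(B,Z)+H(C,Z)+\sum_K\eta_K\le nw. \tag{5}$$

Next, start from $(C,Z)$, which determines $X_1$ by (F1). Go through the vertices of $\Gamma_B$ in a topological order, which exists by (F3).

- At a cluster $K$ that feeds an edge of $B$, adjoin $A_K$. All of $I_K$ is already determined, so the joint entropy rises by at most $\eta_K$.
- At an edge $b\in B$, nothing needs to be adjoined. Indeed, $s_2$ does not feed $b$, and everything that does feed it is already determined.

At the end $B$ is determined, and $(B,Z)$ determines $X_2$. Hence
$$H(C,Z)+\sum_{K\text{ feeds }B}\eta_K\ge H(X_1,X_2).$$
Symmetrically,
$$H(B,Z)+\sum_{K\text{ feeds }C}\eta_K\ge H(X_1,X_2).$$
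By (F2), no cluster occurs in both sums. Adding these inequalities and using (5) gives $2n(r_1+r_2)\le nw$. ∎

If a vanishing error probability is allowed, Fano's inequality adds only $o(n)$ to each decoding step. The GNS bound also holds in that setting [5], so Theorem 1 is unchanged.

### C. Testing the condition

Compute $k_1$ and $k_2$, and answer no if they differ. Otherwise, let $\Pi$ be the polytope of nonnegative pairs $(\lambda_1,\lambda_2)$ such that, with $\ell=\lambda_1+\lambda_2$:

- $\ell(E)=k$;
- (2) holds, written as one linear inequality for each pair of paths;
- (1) holds for every scheme with all $m_e\le\kappa|E|^2$.

Here $\kappa$ is an absolute constant, large enough to include single paths and the schemes of Claims 6 and 7. Such a constant exists because simple cycles and simple alternating sequences give $L,N\le|E|^2$. If time-sharing is optimal, then $\Pi$ is nonempty by Section IV-A.

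Given a rational point, first test nonnegativity, $\ell(E)=k$, $\operatorname{dist}(s_i,t_i)\ge1$ and (2), using shortest paths. Case I and Claims 3–5 use only these properties. If they hold, we thus obtain either a GNS cut of size $k$ or five sets of size $2k$ satisfying (F1). In the latter case, test (F2) and (F3) by graph search. A failure gives a violated inequality by Claim 6 or 7.

In polynomial time, we therefore either separate the point from $\Pi$ or find a cut or frame proving that time-sharing is optimal.

Given a separation oracle, the ellipsoid method finds a point of a rational polytope or declares it empty, in time polynomial in the dimension and in the maximum bit size of a defining inequality [13, Ch. 6]. Run it on $\Pi$, and answer yes as soon as a cut or frame is found. Every point of $\Pi$ yields one. If $\Pi$ is declared empty, answer no. This proves (ii). ∎

## V. Proof of Theorem 2

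### A. The upper bound

Suppose the capacity region is $r_1+r_2\le k$, so that $k_1=k_2=k$. Suppose also that $g=k+h$ with $h\ge1$. We must show that $k\ge3h+2$. By Theorem 1, there is a frame of size $2k$.

Take $k$ edge-disjoint $(s_1,t_1)$ paths. By (F1), each contributes at least $2$ to the size. So each contributes exactly $2$, and together they contain every marked edge. The paths that avoid $M$ match $A\cup B$ bijectively to $C\cup D$, with each edge feeding its mate. Call this the first matching. The second session gives a second matching, from $A\cup C$ to $B\cup D$. Consequently
$$|A|=|D|,\qquad |B|=|C|,\qquad k=|A|+|B|+|M|.$$
By (F2), for each cluster $K$ one of the two matchings maps $A_K$ into $D_K$. Since $|A|=|D|$, every cluster has $|A_K|=|D_K|$.

Call a cluster *$B$-tied* if it both feeds and is fed by edges of $B$. Let $n_B$ be the sum of $|A_K|$ over these clusters. Define *$C$-tied* and $n_C$ in the same way.

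**Claim 9.** *$h\le n_B$, $h\le n_C$ and $h\le|B|-1$.*

*Proof.* Let $S$ consist of $C\cup M$, the sets $A_K$ for the clusters that feed $B$, and the sets $D_K$ for the other clusters. Then $|S|=k$. Consider an $(s_1,t_1)$, $(s_2,t_1)$ or $(s_2,t_2)$ path that avoids $S$.

Suppose the path has no edge of $D$. By (F1), it is an $(s_2,t_2)$ path whose marked edges lie in $A\cup B$, starting in $A$ and ending in $B$. One of its edges in $A$ then feeds $B$ and lies in $S$, a contradiction.

So let $d\in D_K$ be its first edge in $D$. Since $d\notin S$, the cluster $K$ feeds $B$ and $A_K\subseteq S$. The marked edge preceding $d$ must then lie in $B$. Thus $K$ is $B$-tied.

It follows that $S$ becomes a GNS cut if we add $D_K$ for every $B$-tied cluster. This gives $h\le n_B$, and symmetrically $h\le n_C$.

The set $S$ also becomes a GNS cut if we instead add all edges of $B$ that feed a $B$-tied cluster. Such clusters exist because $h\ge1$. The last of them in a topological order of $\Gamma_B$ feeds an edge of $B$ that feeds no $B$-tied cluster. So at most $|B|-1$ edges are added. ∎

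Take the topologically first edge of $B\cup C$. By symmetry, suppose it lies in $B$. Its mate in the second matching must lie in $A$, say in $A_K$. Since $|A_K|=|D_K|$, that matching also pairs an edge of $C$ with an edge of $D_K$.

Thus $K$ feeds $B$ and is fed by $C$. By (F2), it is neither $B$-tied nor $C$-tied, and no cluster is both. Hence $|A|\ge n_B+n_C+1$, and
$$k\ge|A|+|B|\ge(2h+1)+(h+1)=3h+2 .$$

### B. The example

Let $h=\lfloor(k-2)/3\rfloor$. Take pairwise vertex-disjoint edges forming the sets
$$\begin{aligned}A&=\{a_0,\dots,a_h,\ a'_1,\dots,a'_h\},& B&=\{b_0,\dots,b_h\},\\ D&=\{d_0,\dots,d_h,\ d'_1,\dots,d'_h\},& C&=\{c_0,\dots,c_h\},\end{aligned}$$
and a set $M$ of $k-3h-2$ further edges.

A *link* $u\to w$ is an additional unit-capacity edge from the head of $u$ to the tail of $w$. For a source or terminal, the node itself is used. Add four new nodes $s_1,s_2,t_1,t_2$ and the following links:

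1. from $s_1$ to each edge of $A\cup B\cup M$, and from $s_2$ to each edge of $A\cup C\cup M$;
2. from each edge of $C\cup D\cup M$ to $t_1$, and from each edge of $B\cup D\cup M$ to $t_2$;
3. $a_i\to d_i$ for $0\le i\le h$, and $a'_i\to d'_i$ for $1\le i\le h$;
4. the chain $a_0\to c_0\to b_0\to c_1\to b_1\to\dots\to c_h\to b_h\to d_0$;
5. for $1\le i\le h$: the links $b_j\to d_i$ and $c_j\to d'_i$ for all $j<i$, and the links $a_i\to b_j$ and $a'_i\to c_j$ for all $j\ge i$.

This network is acyclic: put $A$ first, then $B\cup C$ in the order of the chain, then $D$.

*The capacity region.* The clusters are $K_i=\{a_i,d_i\}$ and $K'_i=\{a'_i,d'_i\}$. Conditions (F1) and (F2) can be read off from the links. The orders
$$b_0,K_1,b_1,\dots,K_h,b_h,K_0\qquad\text{and}\qquad K_0,c_0,K'_1,c_1,\dots,K'_h,c_h$$
show that $\Gamma_B$ and $\Gamma_C$ are acyclic; the omitted vertices are isolated. So the five sets form a frame of size $2k$, and $r_1+r_2\le k$ by Claim 8.

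Either session can use the paths through the edges of $M$ and through the pairs $a_id_i$ and $a'_id'_i$ with $i\ge1$. The first session can also use
$$a_0c_0,\quad b_0c_1,\quad\dots,\quad b_{h-1}c_h,\quad b_hd_0,$$
and the second can also use
$$a_0d_0,\quad c_0b_0,\quad\dots,\quad c_hb_h .$$
Each session thus has $|M|+2h+(h+2)=k$ edge-disjoint paths. The capacity region is exactly $r_1+r_2\le k$.

*The GNS cuts.* Consider a GNS cut $S$ that disconnects $(s_2,t_1)$. We may assume that it contains only marked edges, since any link can be replaced by a marked edge adjacent to it.

The cut contains all of $C\cup M$ and at least one edge from each of $K_0,K'_1,\dots,K'_h$. This accounts for $|M|+2h+2$ edges. It must also meet the following pairs, for $1\le i\le h$:

- $\{a_i,d_i\}$;
- $\{b_j,d_i\}$ for $j<i$, which lies on an $(s_1,t_1)$ path;
- $\{a_i,b_j\}$ for $j\ge i$, which lies on an $(s_2,t_2)$ path.

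If $B\subseteq S$, this requires at least $2h+1$ further edges. Otherwise, let $j\le j'$ be the least and greatest indices of edges of $B$ outside $S$. Then $S$ contains the $h-j$ edges $d_i$ with $i>j$, the $j'$ edges $a_i$ with $1\le i\le j'$, and the $j+h-j'$ edges of $B$ with index outside $[j,j']$. These are $2h$ further edges.

In both cases,
$$|S|\ge|M|+4h+2=k+h .$$
This count did not use the chain, so it applies symmetrically to GNS cuts that disconnect $(s_1,t_2)$. Hence $g\ge k+h$, which completes the proof. ∎

For $k=5$, the example has ten marked edges. Both min-cuts are $5$ and $g=6$, so these bounds allow $(3,3)$. The symmetric capacity is nevertheless $5/2$.

## VI. Conclusion

In a directed acyclic double-unicast network with unit-capacity edges, time-sharing is optimal exactly when the two min-cuts agree and a GNS cut or a frame certifies the sum-rate bound. This can be decided in polynomial time, and binary linear codes beat time-sharing whenever any code does. The cut criterion of Shenvi and Dey extends to min-cuts up to four and no further. Even when the capacity region is a time-sharing triangle, the GNS bound can exceed the sum capacity by a factor approaching $4/3$, and this factor is the largest possible. We have not treated networks with cycles.

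## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

[2] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, vol. 51, no. 6, 2005.

[3] C.-C. Wang and N. B. Shroff, "Pairwise intersession network coding on directed networks," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[4] S. Shenvi and B. K. Dey, "A simple necessary and sufficient condition for the double unicast problem," arXiv:0909.5268, 2009.

[5] S. Kamath, V. Anantharam, D. Tse and C.-C. Wang, "The two-unicast problem," arXiv:1506.01105, 2015.

[6] X. Yan, J. Yang and Z. Zhang, "An outer bound for multisource multisink network coding with minimum cost consideration," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

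[7] M. Fahim and V. R. Cadambe, "Linear network coding for two-unicast-Z networks: A commutative algebraic perspective and fundamental limits," arXiv:1705.02704, 2017.

[8] E. Erez and M. Feder, "Improving the multicommodity flow rates with network codes for two sources," *IEEE J. Sel. Areas Commun.*, vol. 27, no. 5, 2009.

[9] S. Huang and A. Ramamoorthy, "An achievable region for the double unicast problem based on a minimum cut analysis," arXiv:1111.0595, 2011.

[10] D. S. Lun, N. Ratnakar, M. Médard, R. Koetter, D. R. Karger, T. Ho, E. Ahmed and F. Zhao, "Minimum-cost multicast over coded packet networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

[11] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[12] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, 1993.

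[13] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
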